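\documentclass[pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{The possible shapes of quantum trade-off capacity regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex region in three dimensions describes how a quantum channel trades
classical communication, quantum communication, and entanglement. This region
is known for a few families of channels, most notably the Hadamard channels.
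We ask the inverse question: which convex sets occur? The extreme points of the
region of a channel with $N$ input qubits obey three elementary conditions, and
we show that these conditions are complete. Every region that obeys them lies
within three bits of the regularized capacity region of an explicit channel
with $N+O(\log N)$ input qubits. One further inequality characterizes the
regions of Hadamard channels to within $O(\log N)$ bits, and at this accuracy
they include the regions of all degradable channels. The reverse inequality
characterizes the regions of measurements to within three bits, and at this
accuracy they include those of all channels with zero quantum capacity. We also
characterize the regions of generalized dephasing channels, and prove that a
logarithmic error is unavoidable for them. Finally, the outer bound built from
the classical-quantum and classical-entanglement curves of a Hadamard channel
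need not be tight. It can be too large by a factor approaching two, but never
by more.
\end{abstract}
\maketitle

\section{Introduction}

A noisy quantum channel can carry bits or qubits, and it often carries more of
either when the sender and receiver also spend shared entanglement. Devetak and
Shor found the optimal trade-off between classical and quantum communication,
the CQ curve~\cite{DS05}. Shor found the trade-off between classical
communication and entanglement, the CE curve~\cite{S04}, and Devetak, Harrow,
and Winter treated the remaining pair of resources~\cite{DHW08}. Hsieh and
Wilde then merged these results into one convex region of rate triples
$(C,Q,E)$~\cite{HW10a,HW10b}.

The formula for this region involves arbitrarily many uses of the channel. The
error made by keeping a single use can be arbitrarily large, both for the
quantum capacity~\cite{SS09} and for the classical capacity~\cite{H09,W26}.
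Br\'adler, Hayden, Touchette, and Wilde identified the Hadamard channels as a
class for which one use is enough~\cite{BHTW}. They computed the regions of the
qubit dephasing, cloning, and Unruh channels, and asked what makes a region
bulge beyond time-sharing. Wilde and Hsieh later gave a direct additivity proof
for Hadamard channels~\cite{WH12}. Regions have since been computed or bounded
for direct sums of partial traces~\cite{GJL18} and for channels close to
Hadamard channels~\cite{LKDW18}.

All of these works start from a channel and look for its region. We have not
found the opposite question in the literature. Suppose that someone draws a
convex set. Is it the capacity region of a channel, and can the channel be a
Hadamard channel? The examples of Ref.~\cite{BHTW} suggest that the
possibilities are limited, because in each of them a one-parameter family of
ensembles traces both curves, and the two curves determine the whole region.

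In this paper we answer the question up to a small additive error. Every
extreme point $(C,Q,E)$ of the region of a channel with $N$ input qubits
satisfies
\[
C,Q,E\geq0,\qquad C+Q+E\leq N,\qquad (C,0,0)\text{ is achievable},
\]
where $E$ counts consumed entanglement. Our main result is that there are no
other constraints. Any region with these properties is within three bits of the
regularized region of an explicit channel with $N+O(\log N)$ input qubits. The
constant depends neither on $N$ nor on the number of extreme points. Each
familiar class of channels adds one or two conditions:
\begin{center}
\begin{tabular}{lll}
\hline
Channels & Additional conditions & Error \\ \hline
all & none & at most $3$\\
zero quantum capacity; measurements\quad\ & $Q\leq E$ & at most $3$\\
degradable; Hadamard & $E\leq Q$ & $O(\log N)$\\
generalized dephasing & $E\leq Q$, and $(N,0,0)$ is achievable\quad\ &
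$\Theta(\log N)$ in the worst case\\ \hline
\end{tabular}
\end{center}
Where a row names two classes, the conditions hold for the larger class and the
smaller class already realizes every region that obeys them. We also show that
the description of the region by its CQ and CE curves does not extend to all
Hadamard channels, and we find the exact worst-case factor by which it fails.

The closest earlier results concern special shapes. Kuperberg's hybrid
memories~\cite{K03} and the channels of Ref.~\cite{GJL18} are sums of noiseless
blocks, and so supply extreme points with $E=0$. Zhu \textit{et al}.\ showed
that an input switch between two unitally extended channels forms the convex
hull of their regions, provided that one of the two is additive with every
partner~\cite{ZZHS19}. We also use a switch, but we have many branches and
assume no additivity. Each branch scrambles its input and then keeps, measures,
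or discards qubits, as in decoupling~\cite{ADHW09}. From Smith and
Smolin~\cite{SS09} we borrow the idea of announcing a random Clifford unitary
and bounding an average purity over many channel uses. The new estimate
extends their method to mixed inputs and to products of different branches,
and it is tight to within one bit per use in every direction of the trade-off.

Sections~\ref{sec:def} and~\ref{sec:review} fix notation and review the
capacity region. Section~\ref{sec:main} states the characterization and proves
its necessary half, and Section~\ref{sec:construction} constructs the channels.
Section~\ref{sec:curves} examines what the CQ and CE curves determine. We
conclude with some open questions. The logarithmic lower bound appears in the
appendix.

\section{Definitions and Notation}
\label{sec:def}

\subsection{Channels and Classical-Quantum States}

All systems have finite dimension, logarithms are binary, and
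$x_{+}\equiv\max\{x,0\}$. A channel $\cN^{A'\to B}$ has an isometric extension
$A'\to BF$ and a complementary channel $\cN^{c}$ from $A'$ to $F$. We call the
environment $F$ in order to reserve $E$ for the entanglement rate. An ensemble
$\{p(x),\rho_{x}\}$ of inputs gives the state
\begin{equation}
\sigma^{XABF}\equiv\sum_{x}p(x)\proj{x}^{X}\otimes\psi_{x}^{ABF},
\label{eq:state}
\end{equation}
where $\psi_{x}$ results from applying the isometry to a purification of
$\rho_{x}$ on $AA'$. We write $H$ for entropy and $I$ for mutual information.

\subsection{Classes of Channels}

A \emph{measurement} is a channel whose outputs are all diagonal in one fixed
basis. Measurements are entanglement-breaking and have zero quantum capacity. A
\emph{Hadamard channel} is a channel whose complement is
entanglement-breaking~\cite{KMNR07}. Hadamard channels are degradable, and the
complement of a degradable channel has zero quantum capacity. A
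\emph{generalized dephasing channel} is a Hadamard channel with an isometric
extension of the form
$|y\rangle\mapsto|y\rangle^{B}|\vartheta_{y}\rangle^{F}$, where the
$|\vartheta_{y}\rangle$ are arbitrary unit vectors.

\section{Review of the Capacity Region}
\label{sec:review}

\subsection{The Trade-off Region}

Let $C$ and $Q$ be the net rates at which a protocol transmits bits and qubits,
and let $E$ be the net rate at which it consumes ebits. Teleportation,
super-dense coding, and entanglement distribution generate the cone
\[
\cU\equiv\{(C,Q,E):C+2Q\leq0,\ Q-E\leq0,\ C+Q-E\leq0\}.
\]
A state of the form in (\ref{eq:state}) gives the rate triple
\[
r(\sigma)\equiv\left(I(X;B),\ \tfrac12I(A;B|X),\ \tfrac12I(A;F|X)\right),
\]
and the one-shot region is
$\cC^{(1)}(\cN)\equiv\bigcup_{\sigma}(r(\sigma)+\cU)$. It is closed and convex,
and an alphabet $X$ of bounded size suffices. The dynamic capacity
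theorem~\cite{HW10b,WH12} states that the closure of the set of achievable
triples is the convex set
\begin{equation}
\cC(\cN)=\overline{\bigcup_{k\geq1}\tfrac1k\,\cC^{(1)}(\cN^{\otimes k})}.
\label{eq:region}
\end{equation}
The part with $C,Q,E\geq0$ is the CQE region of Refs.~\cite{HW10a,BHTW}. For a
Hadamard channel, $\cC(\cN)=\cC^{(1)}(\cN)$~\cite{BHTW,WH12}.

\subsection{Support Functions and Distance}

By a \emph{region} we mean a convex set $\cR=S+\cU$ with $S$ compact and
nonempty. Its extreme points belong to $S$. The region \emph{generated} by a
compact set is the convex hull of that set plus $\cU$. For weights $w=(a,b,c)$
with $a,b,c\geq0$ and $a+b+c=1$, define
\begin{align*}
\ell_{w}(C,Q,E)&\equiv a(C+2Q)+b(Q-E)+c(C+Q-E)\\
&=(1-b)C+(1+a)Q-(1-a)E,
\end{align*}
and let $h_{\cR}(w)$ be the maximum of $\ell_{w}$ on $\cR$. This maximum is
attained at an extreme point because $\cR$ is closed and contains no line. The
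inequalities $\ell_{w}\leq h_{\cR}(w)$ define $\cR$. We compare regions by
\[
\dist(\cR,\cR')\equiv\max_{w}|h_{\cR}(w)-h_{\cR'}(w)|.
\]
Since $\ell_{w}(0,\frac12,-\frac12)=1$ for every $w$, the distance is at most
$\delta$ exactly when each region lies in the translate of the other by
$\delta\,(0,\frac12,-\frac12)$. This translation amounts to $\delta$ coherent
bits~\cite{Har04}, and it is what we mean by ``within $\delta$ bits.''

The support function of $\cC^{(1)}(\cN)$ is the dynamic capacity
formula~\cite{WH12},
\begin{equation}
D_{w}(\cN)=\max_{\{p(x),\rho_{x}\}}
\Big[(1-b)H(B)+\sum_{x}p(x)\,\phi_{w}(\cN,\rho_{x})\Big],
\label{eq:D}
\end{equation}
where
\[
\phi_{w}(\cN,\rho)\equiv aH(\rho)+bH(\cN(\rho))-H(\cN^{c}(\rho)).
\]
The support function of $\cC(\cN)$ is
$D_{w}^{\infty}(\cN)=\lim_{k}D_{w}(\cN^{\otimes k})/k\geq D_{w}(\cN)$.

\section{Characterization of the Capacity Regions}
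\label{sec:main}

\subsection{Necessary Conditions}

Call a region $\cR$ \emph{$N$-admissible} if each of its extreme points
satisfies
\begin{equation}
C,Q,E\geq0,\qquad C+Q+E\leq N,\qquad(C,0,0)\in\cR.
\label{eq:adm}
\end{equation}
The last condition says that the bits sent at an extreme point could also be
sent without entanglement. It does not follow from the other two: it fails for
the region generated by $(0,0,0)$ and $(2,1,3)$.

\begin{theorem}
\label{thm:necessary}
If $\cN$ has input dimension at most $2^{N}$, then $\cC(\cN)$ is an
$N$-admissible region. Its extreme points satisfy $Q\leq E$ if $\cN$ has zero
quantum capacity, and $E\leq Q$ if $\cN^{c}$ has zero quantum capacity. If
$\cN$ is a generalized dephasing channel of dimension $2^{N}$, then also
$(N,0,0)\in\cC(\cN)$.
\end{theorem}

\begin{proof}
Let $(C,Q,E)=r(\sigma)$ for an ensemble of inputs to $\cN^{\otimes k}$. The
three rates are mutual informations and hence nonnegative. Data processing
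gives
\[
C+Q+E=I(X;B)+H(A|X)\leq I(X;A')+H(A'|X)=H(A')\leq kN.
\]
Refining every $\rho_{x}$ into pure states gives a triple $(C',0,0)$ with
$C'\geq C$, so $(C,0,0)/k\in\cC(\cN)$. The difference $Q-E=H(B|X)-H(F|X)$ is an
average of coherent informations of $\cN^{\otimes k}$, and $E-Q$ is the same
average for the complement. This gives the two further inequalities.

Now let $S$ be the closure of the set of all triples $r(\sigma)/k$. It is
compact, the conditions above pass to it, and $\cC(\cN)=S+\cU$ by
(\ref{eq:region}). The last claim holds because a generalized dephasing channel
transmits its basis states without error.
\end{proof}

\subsection{Sufficiency of the Conditions}

The next three theorems are our main results. In each of them $N$ is a positive
integer, and the channel that we construct has input dimension at most
$(N+1)^{2}2^{N}$.

\begin{theorem}
\label{thm:general}
For every $N$-admissible region $\cR$ there is a channel $\cN$ such that both
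$\cC(\cN)$ and $\cC^{(1)}(\cN)$ are within distance $3$ of $\cR$. If $Q\leq E$
at every extreme point of $\cR$, then $\cN$ can be a measurement.
\end{theorem}

\begin{theorem}
\label{thm:hadamard}
If $\cR$ is $N$-admissible and $E\leq Q$ at every extreme point, then there is
a Hadamard channel $\cN$ with $\dist(\cC(\cN),\cR)\leq2\log(N+1)+3$.
\end{theorem}

\begin{theorem}
\label{thm:dephasing}
If $\cR$ is $N$-admissible, $E\leq Q$ at every extreme point, and
$(N,0,0)\in\cR$, then there is a generalized dephasing channel $\cN$ with
$\dist(\cC(\cN),\cR)\leq2\log(N+1)+4$. For every sufficiently large $N$, some
such region has distance at least $\frac1{25}\log N$ from the region of every
generalized dephasing channel, of any dimension.
\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:hadamard} follow from
Lemmas~\ref{lem:round} and~\ref{lem:channel} below. The upper bound in
Theorem~\ref{thm:dephasing} follows from Lemmas~\ref{lem:round}
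and~\ref{lem:dephasing}, and Appendix~\ref{sec:lower} proves the lower bound.
We first record three consequences.

\begin{corollary}
Let $\cN$ have input dimension at most $2^{N}$. If $\cN$ is degradable, its
region is within $2\log(N+1)+3$ of the region of a Hadamard channel. If $\cN$
has zero quantum capacity, its region is within $3$ of the region of a
measurement.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:necessary} with Theorems~\ref{thm:hadamard}
and~\ref{thm:general}.
\end{proof}

\begin{corollary}
Theorems~\ref{thm:general} and~\ref{thm:hadamard} hold with input dimension at
most $2^{N}$ if their error bounds are replaced by $O(\log N)$.
\end{corollary}

\begin{proof}
For large $N$ put $N'=N-\lceil2\log(N+1)\rceil$ and apply the theorems to the
$N'$-admissible region $(N'/N)\cR$. Its distance from $\cR$ is at most
$2(N-N')$ because $0\leq h_{\cR}\leq2N$.
\end{proof}

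\begin{corollary}
The quantum, classical, and entanglement-assisted classical capacities of a
channel with input dimension at most $2^{N}$ satisfy
\[
0\leq Q_{*}\leq C_{*}\leq N,\qquad
\max\{C_{*},2Q_{*}\}\leq C_{\mathrm{EA}}\leq N+Q_{*}.
\]
A Hadamard channel of input dimension at most $2^{N}$ realizes any such triple
to within $O(\log N)$.
\end{corollary}

\begin{proof}
The three capacities are the values of $D_{w}^{\infty}$ at $b=1$, $c=1$, and
$a=1$. The inequalities follow from (\ref{eq:adm}), the last one because
$C+2Q=(C+Q+E)+(Q-E)$. For the converse, apply the previous corollary to the
region generated by $(C_{*},0,0)$ and
$(0,C_{\mathrm{EA}}/2,C_{\mathrm{EA}}/2-Q_{*})$.
\end{proof}

\section{Construction of the Channels}
\label{sec:construction}

\subsection{Reduction to Integer Triples}

Let $V$ be a nonempty set of triples $v=(C_{v},Q_{v},E_{v})$ of nonnegative
integers with $C_{v}+Q_{v}+E_{v}\leq N$. The region generated by the points $v$
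and $(C_{v},0,0)$ has support function
\begin{equation}
h_{V}(w)\equiv\max_{v\in V}
\Big[(1-b)C_{v}+\big((1+a)Q_{v}-(1-a)E_{v}\big)_{+}\Big].
\label{eq:hV}
\end{equation}

\begin{lemma}
\label{lem:round}
For every $N$-admissible region $\cR$ there is such a set with
$|V|\leq(N+1)^{2}$ and $h_{\cR}-3\leq h_{V}\leq h_{\cR}+1$. If the extreme
points of $\cR$ all satisfy $E\leq Q$, or all satisfy $Q\leq E$, then so do the
members of $V$. If $(N,0,0)\in\cR$, we can take $(N,0,0)\in V$.
\end{lemma}

\begin{proof}
By the last condition in (\ref{eq:adm}), $h_{\cR}(w)$ is the maximum of the
bracket in (\ref{eq:hV}) over the extreme points of $\cR$. We may add $(N,0,0)$
to these points if it lies in $\cR$. Round all coordinates down. The bracket
falls by at most $(1-b)+(1+a)\leq3$ and rises by at most $1-a\leq1$, and the
order of $Q$ and $E$ is preserved. For each pair $(Q,E)$ keep only the largest
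$C$, which does not change the maximum.
\end{proof}

\subsection{Switches and Scramblers}

The first tool shows that superpositions of the settings of a switch do not
increase $\phi_{w}$. Similar statements appear in Refs.~\cite{FW07,ZZHS19}.

\begin{lemma}
\label{lem:switch}
Suppose that $\cN(\rho)=\sum_{z}\cN_{z}(\Pi_{z}\rho\Pi_{z})$, where the
$\Pi_{z}$ are orthogonal projectors that sum to the identity and the channels
$\cN_{z}$ have a common output space. Write
$\Pi_{z}\rho\Pi_{z}=p_{z}\rho_{z}$ with $\rho_z$ a state. Then
$\phi_{w}(\cN,\rho)\leq\sum_{z}p_{z}\,\phi_{w}(\cN_{z},\rho_{z})$.
\end{lemma}

\begin{proof}
Send a purification of $\rho$ through the channel. On the resulting state of
$AB$,
\[
\phi_{w}=aH(A)+bH(B)-H(AB)=-aH(B|A)-bH(A|B)-cH(AB),
\]
which is a convex function of that state. The state is the $p_{z}$-mixture of
the states obtained by sending purifications of the $\rho_{z}$ through the
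$\cN_{z}$.
\end{proof}

The second tool is a \emph{scrambler} on $n=q+m+e$ qubits. For a unitary $U$,
the channel $\cS_{U}$ applies $U$, transmits the first $q$ qubits, measures the
next $m$ in the standard basis and transmits the outcome, and discards the last
$e$. Its complement $\cS_{U}^{c}$ outputs the measurement outcome and the last
$e$ qubits. We draw $U$ uniformly from the Clifford group.

The following lemma is the main estimate. The scramblers in it may all be
different, and the input may be mixed and entangled across all of them.

\begin{lemma}
\label{lem:scramble}
Consider $k$ scramblers with parameters $n_{l}=q_{l}+m_{l}+e_{l}$ and
independent uniformly random Clifford unitaries $U_{l}$. Let $\rho$ be any
state of their $L=\sum_{l}n_{l}$ input qubits, and let
$\omega=(\bigotimes_{l}\cS_{U_{l}}^{c})(\rho)$. For $0\leq a\leq1$ and
$x_{l}\equiv q_{l}-e_{l}+an_{l}$,
\[
\sum_{l}(q_{l}+m_{l})+aH(\rho)-\Ex H(\omega)
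\leq\sum_{l}\big[(x_{l})_{+}+1\big]+1+2\log(L+1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{P}_{l}$ be the set of the $2^{m_{l}+2e_{l}}$ Pauli strings on
register $l$ that equal $I$ on the first $q_{l}$ qubits and $I$ or $Z$ on the
next $m_{l}$. With $U=\bigotimes_{l}U_{l}$, the Pauli expansion of $\omega$
gives
\[
\Tr\omega^{2}=2^{-\sum_{l}(m_{l}+e_{l})}
\sum_{P\in\prod_{l}\mathcal{P}_{l}}\big(\Tr U^{\dag}PU\rho\big)^{2}.
\]
The Clifford group acts transitively on the non-identity Pauli strings, up to
sign~\cite{DLT02}. A given non-identity string on register $l$ therefore
belongs to $\pm U_{l}^{\dag}\mathcal{P}_{l}U_{l}$ with probability
\[
\frac{2^{m_{l}+2e_{l}}-1}{4^{n_{l}}-1}\leq2^{-m_{l}-2q_{l}},
\]
and these events are independent for different registers. For
$T\subseteq\{1,\dots,k\}$, let $\rho_{T}$ be the marginal of $\rho$ on the
registers in $T$. The sum of $(\Tr P\rho)^{2}$ over the strings that differ
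from the identity on exactly those registers is at most
$2^{\sum_{l\in T}n_{l}}\Tr\rho_{T}^{2}$. Then
\begin{align*}
2^{\sum_{l}(q_{l}+m_{l})}\,\Ex\Tr\omega^{2}
&\leq\sum_{T}2^{\sum_{l\notin T}(q_{l}-e_{l})}\Tr\rho_{T}^{2}\\
&\leq\sum_{T}2^{\sum_{l\notin T}(q_{l}-e_{l})}
\Big(2^{\sum_{l\notin T}n_{l}}\|\rho\|_{\infty}\Big)^{a}\\
&=\|\rho\|_{\infty}^{a}\prod_{l}(1+2^{x_{l}}).
\end{align*}
The first inequality combines the two preceding estimates, using
$n_{l}-m_{l}-2q_{l}=e_{l}-q_{l}$. The second holds because $\Tr\rho_{T}^{2}$ is
at most $1$ and also at most
$\|\rho_{T}\|_{\infty}\leq2^{\sum_{l\notin T}n_{l}}\|\rho\|_{\infty}$. Since
$\Ex H(\omega)\geq-\log\Ex\Tr\omega^{2}$ and $\log(1+2^{x})\leq x_{+}+1$, we
obtain
\begin{equation}
\sum_{l}(q_{l}+m_{l})-a\log\|\rho\|_{\infty}-\Ex H(\omega)
\leq\sum_{l}\big[(x_{l})_{+}+1\big].
\label{eq:minent}
\end{equation}

It remains to replace $-\log\|\rho\|_{\infty}$ by $H(\rho)$. Sort the
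eigenvalues of $\rho$ into bins $j=0,\dots,L$. Bin $j<L$ holds those in
$(2^{-j-1},2^{-j}]$, and bin $L$ holds the rest. This gives an orthogonal
decomposition $\rho=\sum_{j}p_{j}\rho_{j}$ in which $\rho_{j}$ has rank at most
$2^{j+1}$ and $\|\rho_{j}\|_{\infty}\leq2^{-j}/p_{j}$. Hence
\[
H(\rho)\leq H(p)+\sum_{j}p_{j}(j+1)
\leq2H(p)+1-\sum_{j}p_{j}\log\|\rho_{j}\|_{\infty}.
\]
Apply (\ref{eq:minent}) to each $\rho_{j}$ and average. The lemma follows
because $H(\omega)$ is concave in $\rho$ and $H(p)\leq\log(L+1)$.
\end{proof}

\subsection{General Channels, Measurements, and Hadamard Channels}

We now build a channel from a set $V$ of integer triples. To $v\in V$ assign
the scrambler with
\[
q_{v}=(Q_{v}-E_{v})_{+},\qquad m_{v}=2\min\{Q_{v},E_{v}\},\qquad
e_{v}=(E_{v}-Q_{v})_{+}.
\]
It acts on $n_{v}=Q_{v}+E_{v}$ qubits, and
\begin{equation}
x_{v}\equiv q_{v}-e_{v}+an_{v}=(1+a)Q_{v}-(1-a)E_{v}.
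\label{eq:x}
\end{equation}
Put $t_{v}\equiv N-C_{v}-q_{v}-m_{v}\geq0$.

The input space of $\cN_{V}$ is a direct sum of blocks labeled by $z=(v,j)$,
with $v\in V$ and $j\in\{0,1\}^{C_{v}}$. Block $(v,j)$ holds $n_{v}$ qubits, so
the input dimension is at most $|V|2^{N}$. The channel draws a seed
$G=(U_{0},\dots,U_{N})$ of independent uniformly random Clifford unitaries on
$0,\dots,N$ qubits. It then measures the block label and applies
\[
\cN_{G,z}(\rho)\equiv\cS_{U_{n_{v}}}(\rho)\otimes\proj{j}\otimes(I/2)^{\otimes t_{v}}.
\]
The receiver obtains these $N$ qubits and a classical description of $G$.

The noise qubits give every branch the same output space, and the receiver is
not told $v$. This prevents the choice of branch from carrying extra
information. We also need the variant $\cN_{V}'$ that appends $\proj{v}$ to the
output.

\begin{lemma}
\label{lem:channel}
For all weights $w$,
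\begin{align*}
h_{V}(w)&\leq D_{w}(\cN_{V})\leq D_{w}^{\infty}(\cN_{V})\leq h_{V}(w)+1,\\
h_{V}(w)&\leq D_{w}(\cN_{V}')\leq D_{w}^{\infty}(\cN_{V}')\leq h_{V}(w)+1+\log|V|.
\end{align*}
If $Q_{v}\leq E_{v}$ for all $v$, then $\cN_{V}$ is a measurement. If
$E_{v}\leq Q_{v}$ for all $v$, then $\cN_{V}'$ is a Hadamard channel.
\end{lemma}

\begin{proof}
The seed is independent of the input and appears in both $B$ and $F$. Its
entropy enters (\ref{eq:D}) with total coefficient $(1-b)+b-1=0$. For one use
or for many, the objective in (\ref{eq:D}) is therefore the average of the
objectives with the seeds held fixed.

For the lower bounds, fix $v$, let $X=j$ be uniform, and use the maximally
mixed state of block $(v,j)$. For every seed,
\[
H(B)=N,\quad H(B|X)=N-C_{v},\quad H(A|X)=n_{v},\quad H(F|X)=m_{v}+e_{v}+t_{v},
\]
and the objective equals $(1-b)C_{v}+x_{v}$. With a pure state in each block,
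the objective is $(1-b)I(X;B)\geq(1-b)C_{v}$. By (\ref{eq:hV}) and
(\ref{eq:x}), both channels satisfy $D_{w}\geq h_{V}(w)$.

For the upper bound, consider $k$ uses of $\cN_{V}$. With the seeds fixed, the
output has entropy at most $kN$. Lemma~\ref{lem:switch} applies to the joint
label $(z_{1},\dots,z_{k})$, and the decomposition that it produces does not
depend on the seeds. Thus
\[
D_{w}(\cN_{V}^{\otimes k})\leq(1-b)kN+\max_{z_{1},\dots,z_{k},\,\rho}
\Ex\,\phi_{w}\Big(\bigotimes_{l}\cN_{G_{l},z_{l}},\rho\Big).
\]
Fix the maximizing labels and state, and write $C_{l},q_{l},\dots$ for the
parameters of the $l$th branch. With $\omega$ as in Lemma~\ref{lem:scramble},
\begin{align*}
D_{w}(\cN_{V}^{\otimes k})
&\leq\sum_{l}\big[(1-b)N+b(N-C_{l})-t_{l}\big]+aH(\rho)-\Ex H(\omega)\\
&=\sum_{l}(1-b)C_{l}+\sum_{l}(q_{l}+m_{l})+aH(\rho)-\Ex H(\omega)\\
&\leq\sum_{l}\big[(1-b)C_{l}+(x_{l})_{+}+1\big]+1+2\log(kN+1)\\
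&\leq k\,(h_{V}(w)+1)+1+2\log(kN+1).
\end{align*}
The first inequality holds because $C_{l}$ of the $N$ output qubits of branch
$l$ are in a fixed pure state, while the environment has entropy
$H(\omega)+\sum_{l}t_{l}$. The equality is the definition of $t_{l}$. The
second inequality is Lemma~\ref{lem:scramble}, and the last follows from
(\ref{eq:hV}) and (\ref{eq:x}). Divide by $k$ and let $k\to\infty$. For
$\cN_{V}'$ the only change is that the bound $kN$ on the output entropy becomes
$k(N+\log|V|)$.

If all $q_{v}$ vanish, every output of $\cN_{V}$ is diagonal in the standard
basis. If all $e_{v}$ vanish, $\cN_{V}'$ has one Kraus operator for each choice
of the seed, the block label, the measurement outcome, and the values of the
noise bits. The output records all of these, so distinct Kraus operators have
orthogonal ranges. The complement of $\cN_{V}'$ is then a measurement.
\end{proof}

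\subsection{Generalized Dephasing Channels}

Let $\cN$ be a generalized dephasing channel, and let an input have diagonal
$p$. The environment receives
$\vartheta(p)\equiv\sum_{y}p(y)\proj{\vartheta_{y}}$. The input and output
entropies are at most $H(p)$, with equality for a diagonal input. As in
Refs.~\cite{DS05,BHTW}, diagonal inputs are therefore optimal in (\ref{eq:D}).
With $\beta\equiv1-b$ and $u\equiv a+b$,
\begin{equation}
D_{w}^{\infty}(\cN)=D_{w}(\cN)=\max_{p(x,y)}\Lambda_{w},\qquad
\Lambda_{w}\equiv\beta H(Y)+uH(Y|X)-H(F|X),
\label{eq:Lambda}
\end{equation}
where $Y$ is the input letter.

\begin{lemma}
\label{lem:dephasing}
Suppose that $E_{v}\leq Q_{v}$ for all $v\in V$ and that $(N,0,0)\in V$. There
is a generalized dephasing channel of dimension at most $|V|2^{N}$ with
$h_{V}(w)-1\leq D_{w}^{\infty}\leq h_{V}(w)+\log|V|$ for all $w$.
\end{lemma}

\begin{proof}
Use the same blocks $(v,j)$ as before, each with $2^{n_{v}}$ letters. Put
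$s_{v}\equiv2E_{v}/n_{v}\in[0,1]$, with $s_{v}=0$ if $n_{v}=0$. Choose the
vectors $|\vartheta_{y}\rangle$ to be orthogonal for letters in different
blocks, and to have overlap $1-s_{v}$ for distinct letters in block $(v,j)$.
For $p$ supported on one block, $\vartheta(p)$ has the same nonzero spectrum as
$(1-s_{v})\proj{\sqrt p}+s_{v}\operatorname{diag}(p)$. Hence
\begin{equation}
s_{v}H(p)\leq H(\vartheta(p))\leq s_{v}H(p)+1.
\label{eq:block}
\end{equation}
Observe also that $\beta(C_{v}+n_{v})+(u-s_{v})n_{v}=\ell_{w}(v)$, and that
$h_{V}(w)=\max_{v}\ell_{w}(v)$ because $(N,0,0)\in V$.

For fixed $v$, let $X=j$ be uniform and let $Y$ be uniform on its block. Then
$\Lambda_{w}\geq\ell_{w}(v)-1$ by (\ref{eq:block}), which proves the lower
bound. For an arbitrary distribution, let $W$ be the label of the block of $Y$,
and let $\Ex$ average over its component $v$. Then
\begin{align*}
\Lambda_{w}&=\beta H(Y)+(u-1)H(W|X)+uH(Y|XW)-H(F|XW)\\
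&\leq\log|V|+\Ex\big[\beta(C_{v}+n_{v})+(u-s_{v})_{+}\,n_{v}\big]\\
&\leq\log|V|+h_{V}(w).
\end{align*}
The equality holds because both $Y$ and $F$ determine $W$. The first inequality
uses $u\leq1$, the bound $H(Y)\leq\log|V|+\Ex(C_{v}+n_{v})$, and
(\ref{eq:block}). In the second, the bracket either equals $\ell_{w}(v)$ or is
at most $\beta N=\ell_{w}(N,0,0)$.
\end{proof}

\section{What the CQ and CE Curves Determine}
\label{sec:curves}

The CQ curve of a channel is encoded in the values of $D_{w}^{\infty}$ on the
edge $a=0$ of the triangle of weights, and the CE curve in its values on the
edge $b=0$. In the notation of Ref.~\cite{BHTW},
$f_{\lambda}=\lambda D_{(0,1-1/\lambda,1/\lambda)}$ and
$g_{\lambda}=D_{(1-\lambda,0,\lambda)}$. The two curves give the outer bound
\[
\cT(\cN)\equiv\{r\geq0:\ \ell_{w}(r)\leq D_{w}^{\infty}(\cN)
\text{ whenever }a=0\text{ or }b=0\}.
\]
A triple lies in $\cT(\cN)$ when entanglement distribution takes it below the
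CQ curve and super-dense coding takes it below the CE curve. The latter
requirement includes the plane $C+2Q\leq C_{\mathrm{EA}}$.

These are the three surfaces by which Section~III~C of Ref.~\cite{BHTW}
describes the CQE region. The argument given there for their achievability
presumes that the same ensembles are optimal for both curves, as they are in
the examples computed in that paper. We show that the description fails for
other Hadamard channels. This does not affect the single-letter formula for
Hadamard channels, which has the independent proof in Ref.~\cite{WH12}.

\begin{theorem}
Every Hadamard channel satisfies $\cT(\cN)\subseteq2\,\cC(\cN)$. For every
$\kappa<2$ there is a generalized dephasing channel with
$\cT(\cN)\not\subseteq\kappa\,\cC(\cN)$. For every $\kappa>0$ there is a
measurement with $\cT(\cN)\not\subseteq\kappa\,\cC(\cN)$.
\end{theorem}

\begin{proof}
Let $\cN$ be a Hadamard channel and $r\in\cT(\cN)$. Write
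$w=aw_{1}+(1-a)w_{2}$, where $w_{1}=(1,0,0)$ and $w_{2}$ lies on the edge
$a=0$. Then
\[
\ell_{w}(r)\leq aD_{w_{1}}^{\infty}+(1-a)D_{w_{2}}^{\infty}\leq2D_{w}^{\infty}.
\]
The second inequality holds because $\ell_{w_{1}}$ and $\ell_{w_{2}}$ are
nonnegative at every extreme point by Theorem~\ref{thm:necessary}, so that each
of the two terms is at most $D_{w}^{\infty}$.

For the second claim, let $N>2t$ and apply Lemma~\ref{lem:dephasing} to
$V=\{(N,0,0),(0,t,0)\}$. The resulting channel transmits either $N$ bits or $t$
qubits without error, at the sender's choice. The triple $r=(0,N/2,N/2-t)$ has
$\ell_{w}(r)=aN+(1-a)t$. This is $t$ when $a=0$ and at most $N$ when $b=0$, so
$r\in\cT(\cN)$. At the weights $w=(a,1-a,0)$ with $a=t/(N-t)$, however,
\begin{equation}
\ell_{w}(r)=2t,\qquad D_{w}^{\infty}(\cN)\leq h_{V}(w)+1=\frac{tN}{N-t}+1.
\label{eq:two}
\end{equation}
Take $N=t^{2}$ and let $t\to\infty$.

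For the third claim, let $t\geq2$ and apply Lemma~\ref{lem:channel} to the
single triple $(t,\frac{t^{2}-t}2,\frac{t^{2}+t}2)$. Then $\cN_{V}$ is a
measurement and $h_{V}(w)=(1-b)t+(at^{2}-t)_{+}$. The triple
$r=(0,t^{2}/2,t^{2}/2)$ has $\ell_{w}(r)=at^{2}$, which is at most $h_{V}(w)$
when $a=0$ or $b=0$. Thus $r\in\cT(\cN_{V})$. At $w=(1/t,1-1/t,0)$ we have
$\ell_{w}(r)=t$ and $D_{w}^{\infty}(\cN_{V})\leq2$.
\end{proof}

A small example is the channel that carries either eight bits or two qubits.
The three surfaces allow it to send four qubits per use at a cost of two ebits.
Equation~(\ref{eq:two}) forbids this, since $4>11/3$.

No other rule for recovering the region from the two curves can do
asymptotically better. In the second example above, with $N=t^{2}$, adding $r$
to the generating set leaves the support function unchanged on both edges.
Theorem~\ref{thm:dephasing} realizes the enlarged region by a second
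generalized dephasing channel. On the two edges, the support functions of the
two channels agree up to a factor $1+O(\log N/\sqrt N)$. At the weights in
(\ref{eq:two}) they differ by a factor $2-o(1)$.

\section{Conclusion}

We have determined which convex sets are trade-off capacity regions, to within
three bits in general and to within $O(\log N)$ bits for Hadamard and
generalized dephasing channels. A switch between Clifford scramblers produces
every admissible shape to within three bits. In particular, no law relates the
rates of a channel beyond the conditions in (\ref{eq:adm}), unless it involves
terms below this accuracy or parameters other than the input size.

Several questions remain. We do not know whether the logarithmic error is
necessary for Hadamard channels. It arises because our channel must announce
the setting of its switch in order to be degradable, and the lower bound in the
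appendix applies only to generalized dephasing channels. We also do not know
which regions are exact limits of capacity regions, without the constant error.
Finally, our channels use a large classical output to describe the seed, and it
would be interesting to classify the regions when the output dimension is
constrained as well.

\appendix

\section{The Logarithmic Lower Bound for Generalized Dephasing Channels}
\label{sec:lower}

We choose a region with a flat facet whose boundary is curved. A generalized
dephasing channel can reach distant points of that boundary only with input
distributions that are nearly disjoint. The choice among these distributions
then carries extra classical information, and this pushes the facet outward.

\medskip
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dephasing}]
Let $\cR$ be generated by $(N,0,0)$ and by the triples with
\[
\frac{C+Q+E}N=0.8+\theta,\qquad\frac{Q+E}N=0.6-\theta^{2},\qquad
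\frac{2E}N=\frac34(1.4+\theta-\theta^{2})-0.9,
\]
for $|\theta|\leq0.1$. These triples have $0.06N\leq2E\leq0.22N$ and
$C\geq0.11N$, so $\cR$ meets the hypotheses of the theorem.

Parametrize the weights by $\beta=\frac34+\beta'$ and $u=\frac34+u'$, and write
$w=(\beta',u')$. Since $\ell_{w}=\beta(C+Q+E)+u(Q+E)-2E$, the triple with
parameter $\theta$ has
\[
\ell_{w}=N\big[0.9+\beta'(0.8+\theta)+u'(0.6-\theta^{2})\big].
\]
For $0<u'\leq\frac14$ and $|\beta'|\leq u'/5$, the best parameter is
$\theta=\beta'/(2u')$, and it beats the point $(N,0,0)$. On this wedge
$h\equiv h_{\cR}$ is therefore
\begin{equation}
h(\beta',u')=N\Big[0.9+0.8\beta'+0.6u'+\frac{\beta'^{2}}{4u'}\Big],
\label{eq:wedge}
\end{equation}
and $h(w_{0})=0.9N$ at its apex $w_{0}=(0,0)$.

Suppose that a generalized dephasing channel of dimension $d$ has a region at
distance $\delta\leq\log N$ from $\cR$. Comparing classical capacities gives
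$\log d\leq N+\delta\leq2N$. By (\ref{eq:Lambda}), every distribution satisfies
$\Lambda_{w}\leq h(w)+\delta$. For $i=1,\dots,K\equiv\lfloor N^{1/4}/20\rfloor$,
put
\[
\theta_{i}=iN^{-1/4},\qquad w_{i}=(\theta_{i}/4,1/8),\qquad
\nu_{i}=N(0.8+\theta_{i}).
\]
Let $(X_{i},Y_{i})$ maximize $\Lambda_{w_{i}}$, and let $p_{i}$ be the law of
$Y_{i}$. All error terms below are uniform in $i$ and in the channel.

\emph{Each of these distributions is nearly optimal at $w_{0}$.} The function
$\Lambda_{w}$ is affine in $w$, and by (\ref{eq:wedge}) so is $h$ on the
segment from $w_{0}$ to $2w_{i}$. For $(X_{i},Y_{i})$ this gives
\begin{equation}
\Lambda_{w_{0}}=2\Lambda_{w_{i}}-\Lambda_{2w_{i}}
\geq2\big(h(w_{i})-\delta\big)-\big(h(2w_{i})+\delta\big)=h(w_{0})-3\delta.
\label{eq:near}
\end{equation}

\emph{The law $p_{i}$ lives mostly on about $2^{\nu_{i}}$ letters.} Define the
bin $Z\equiv\min\{\lfloor-\log p_{i}(Y_{i})\rfloor,4N\}$. Let
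$\Lambda_{w}(z)$ be the value of $\Lambda_{w}$ on the conditional law of
$(X_{i},Y_{i})$ given $Z=z$, and put $n_{z}\equiv H(Y_{i}|Z=z)$. The chain rule
and concavity of $H(F|X)$ give
\begin{equation}
h(w_{i})-\delta\leq\Lambda_{w_{i}}\leq2H(Z)+\Ex\,\Lambda_{w_{i}}(Z).
\label{eq:split}
\end{equation}
Now shift $\beta'$ by $\pm\epsilon$, where $\epsilon=N^{-1/2}$. For large $N$
the shifted weights remain in the wedge, so (\ref{eq:wedge}) yields
\[
\Lambda_{w_{i}}(z)\pm\epsilon n_{z}\leq h(w_{i})\pm\epsilon\nu_{i}+2+\delta.
\]
Choose the sign to be that of $n_{z}-\nu_{i}$ and substitute into
(\ref{eq:split}). Since $H(Z)\leq\log(4N+1)$, we find
\begin{equation}
\Ex|n_{Z}-\nu_{i}|\leq\sqrt N\,\big[2\log(4N+1)+2\delta+2\big]=O(\sqrt N\log N).
\label{eq:conc}
\end{equation}

\emph{The laws $p_{i}$ are nearly disjoint.} Consecutive values of $\nu_{i}$
differ by $s\equiv N^{3/4}$. Let $\Omega_{i}$ be the union of the bins $z<4N$
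with $|n_{z}-\nu_{i}|\leq s/4$. The last bin has probability at most
$d\,2^{-4N}\leq2^{-2N}$, so (\ref{eq:conc}) and Markov's inequality give
$p_{i}(\Omega_{i})=1-o(1)$. Within a bin $z<4N$ the probabilities differ by at
most a factor of two. Such a bin therefore has at most $2^{n_{z}+1}$ letters,
each of probability at most $2^{1-n_{z}}$. For $i'<i$ it follows that
\[
p_{i}(\Omega_{i}\cap\Omega_{i'})
\leq4N\,2^{\nu_{i'}+s/4+1}\cdot2^{1-\nu_{i}+s/4}\leq16N\,2^{-s/2}.
\]
The sets $\Omega_{i}\setminus\bigcup_{i'<i}\Omega_{i'}$ are disjoint, and the
$i$th one has $p_{i}$-probability $1-o(1)$. If $J$ is uniform on
$\{1,\dots,K\}$, Fano's inequality gives
$I(J;Y_{J})\geq(\frac14-o(1))\log N$.

Finally, evaluate $\Lambda_{w_{0}}$ on $X=(J,X_{J})$ and $Y=Y_{J}$. Its value
is the average of the $K$ separate values plus $\frac34I(J;Y_{J})$. By
(\ref{eq:near}),
\[
h(w_{0})+\delta\geq h(w_{0})-3\delta+\tfrac34I(J;Y_{J}).
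\]
Hence $\delta\geq(\frac3{64}-o(1))\log N$, which exceeds $\frac1{25}\log N$ for
large $N$.
\end{proof}

\end{document}
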